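# An Eigenfunction Characterization of Root-n Estimability with Nonignorable Nonresponse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonignorable nonresponse can be modelled by combining a parametric model for the respondents with a logistic response model that contains an unspecified function of the study variable. We ask which means $E\{U(Y)\}$ can then be estimated at the root-$n$ rate. For an analytic single-index respondents' model with identifiable mixtures, this is possible at all smooth designs if and only if the respondents' densities are eigenfunctions, with eigenvalue $U(y)$, of a differential operator in the index. Any two such functions $U$ are therefore algebraically dependent, so no such model supports both $E(Y)$ and $E(\log Y)$. For linear regression with bounded covariates we treat each design separately. Outside a discrete set of rescalings of the slope, $E(Y)$ is root-$n$ estimable if and only if the errors are normal and the design has finite Fisher information. With logistic, Student or contaminated normal errors, no polynomial rate is attainable at any design, even when the error law is known. A calibration estimator attains the root-$n$ rate in the positive cases.

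## 1 Introduction

When the chance of responding depends on the missing value, inference rests on assumptions that the data cannot fully check. It is then attractive to model parametrically only the respondents, whose distribution is observed, and to leave the effect of the missing value on response unspecified.

Let $Y$ be the study variable, $X$ the covariate and $\delta$ the response indicator. Kim and Yu (2011) and Shao and Wang (2016) take the logit of the response probability to be linear in $Y$. Riddles et al. (2016) combine a parametric response model with a parametric model for $f(y\mid x,\delta=1)$. Tang et al. (2003) and Zhao and Ma (2022) leave the response mechanism unspecified, but they parametrize the population law $f(y\mid x)$, which is not observed. Sang and Morikawa (2018) parametrize $f(y\mid x,\delta=1)$ and allow an arbitrary function $g(Y)$ in the logit. They state root-$n$ asymptotic normality for a general parameter and a general respondents' model.

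Recovering $g$ is an inverse problem (D'Haultfœuille, 2010), and only some functionals of such problems are root-$n$ estimable (van der Vaart, 1991; Severini and Tripathi, 2012). The work closest to ours is Li et al. (2023). They show that root-$n$ estimation of a mean requires a solution of a *representer equation*, and they construct an estimator assuming that a solution exists. Graham and Rotnitzky (2026) study the local validity of inference under such assumptions. Breunig and Johannes (2016) derive rates for linear functionals from assumed spectral decay, and Escanciano (2020) shows that discontinuous functionals of smooth mixtures are irregular. These results do not determine the respondents' models for which a given parameter, such as the mean, satisfies the representer equation.

We determine these models. The condition is a Tweedie-type identity, in which multiplying the respondents' density by $U(y)$ is the same as applying a differential operator in the index. Eigenvalue relations of this form are used in empirical Bayes theory by Raphan and Simoncelli (2011) and Torres (2026). There the operator may be any linear map, and one exists whenever mixtures are identifiable. We show that root-$n$ estimability forces it to be a differential operator of finite order. For additive errors this singles out the normal law, and its usual substitutes lose every polynomial rate.

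Section 2 gives the setup and Section 3 an estimator. Section 4 states the general characterization, and Section 5 treats the mean in location models. Section 6 applies the results to standard families, and Section 7 concludes. Proofs are in the Appendices.

## 2 Setup

We observe $n$ independent copies of $(X,\delta,\delta Y)$ and wish to estimate $\theta=E\{U(Y)\}$. Let $X_1$ be a subvector of $X$ without the intercept. We use the model of Sang and Morikawa (2018) with a single index:
$$
\operatorname{logit}\operatorname{pr}(\delta=1\mid x,y)=x_1^T\phi+g(y),\qquad f(y\mid x,\delta=1)=f_t(y),\quad t=x^T\beta. \tag{1}
$$
Here $\{f_t:t\in I\}$ is a family of densities with respect to a $\sigma$-finite measure $\nu$ on $\mathbb R$, and $I$ is an open interval. The family may involve a further parameter $\sigma$. Write
$$
\eta=(\beta,\sigma),\qquad T=X^T\beta,\qquad h=e^{-g},\qquad H_v(t)=\int vf_t\,d\nu,\qquad H=H_h .
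$$

Let $Q$ be the law of $X$ among respondents. We call the finite measure
$$
W(B)=\int 1(x^T\beta\in B)\,e^{-x_1^T\phi}\,Q(dx)
$$
the *design*, and write $\|\cdot\|_W$ for the norm of $L^2(W)$.

The parameters $(Q,\eta,\phi,g)$ vary independently. The joint law is $\rho\,Q(dx)f_t(y)\nu(dy)$ on $\{\delta=1\}$. On $\{\delta=0\}$ it is the same measure multiplied by $e^{-x_1^T\phi}h(y)$. The normalizing constant satisfies $\rho^{-1}=1+\int H\,dW$. Hence
$$
\frac{\operatorname{pr}(\delta=0\mid x)}{\operatorname{pr}(\delta=1\mid x)}=e^{-x_1^T\phi}H(t) \tag{2}
$$
and
$$
\theta=\frac{\int H_U(x^T\beta)\,Q(dx)+\Lambda(h)}{1+\int H\,dW},\qquad \Lambda(v)=\int H_{Uv}\,dW. \tag{3}
$$

Let $\mathcal G$ be the Fréchet space of smooth functions on $\mathbb R$ for which all the norms $\|v\|_s=\max_{0\le j\le s}\sup|v^{(j)}|$ are finite. Fix $(Q,\eta,\phi)$. We call $\theta$ *$n^\gamma$-estimable* if some sequence of estimators satisfies $\hat\theta_n-\theta=O_p(n^{-\gamma})$ for each $g$ in a nonmeagre subset of $\mathcal G$. The estimators may use the true $(Q,\eta,\phi)$.

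This requirement is deliberately weak. When it fails, every estimator misses the rate at a dense set of fixed, bounded, smooth functions $g$. Our positive results hold for every bounded $g$.

## 3 Proposed method

By (2), the data give direct information about $H$ on the support of $W$. By (3), the parameter depends on $H_{Uh}$. Suppose that there is an operator $L=\sum_{j=0}^Na_j(t)\,\partial_t^j$, with real-analytic coefficients on $I$, such that
$$
Lf_t=Uf_t\quad\text{in }L^1(\nu),\qquad t\in I. \tag{4}
$$
Then $H_{Uv}=LH_v$ for bounded $v$, and so
$$
\theta=E\big[\delta\{U(Y)+e^{-X_1^T\phi}LH(T)\}\big]. \tag{5}
$$
For the $N(t,\sigma^2)$ family and $U(y)=y$, we have $L=t+\sigma^2\partial_t$. Thus $E(Y\mid x,\delta=0)=t+\sigma^2(\log H)'(t)$. This is Tweedie's formula (Robbins, 1956), with the odds of nonresponse in place of the marginal density.

Equation (5) suggests the following estimator. We write $\mathbb P_n$ for the sample average and $L_\eta$ for the operator at parameter $\eta$.

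*Step 1.* Compute $\hat\eta$ from the respondents and put $\hat T=X^T\hat\beta$.

*Step 2.* Find $\hat\phi$ in a given set $\Phi$ and a polynomial $\hat H$ of degree at most $k$ such that
$$
\mathbb P_n\Big[\{1-\delta-\delta e^{-X_1^T\hat\phi}\hat H(\hat T)\}\,(X_1^T,1,\hat T,\dots,\hat T^k)\Big]=0. \tag{6}
$$

*Step 3.* Put $\hat\theta=\mathbb P_n\big[\delta\{U(Y)+e^{-X_1^T\hat\phi}L_{\hat\eta}\hat H(\hat T)\}\big]$.

**Remark 1.** Step 2 is calibration in the manner of Kott and Chang (2010), and Step 3 is a series estimator of an average derivative (Newey, 1994). The function $g$ is never estimated. Our main result is the converse statement that (4) is necessary.

## 4 Asymptotic Theory

We use the following conditions.

- **(C1)** $X$ is bounded, $T$ lies in a compact subset of $I$, and $H_{|U|}$ is locally bounded.
- **(C2)** Each $f_t$ is positive, and $t\mapsto f_t$ is real-analytic from $I$ to $L^1(\nu)$.
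- **(C3)** If a compactly supported Schwartz distribution $b$ on $I$ satisfies $\langle b,H_v\rangle=0$ for all bounded $v$, then $b=0$.
- **(C4)** $\hat\eta$ is asymptotically linear with finite variance. The coefficients of $L_\eta$ are $C^2$ in $(t,\eta)$. The set $\Phi$ is compact and convex, with $\phi$ in its interior. The matrix $E\{\operatorname{var}(X_1\mid T,\delta=1)\mid\delta=1\}$ is positive definite.
- **(C5)** One of the following holds.
  - (i) $W$ has a density that is positive almost everywhere on an interval and zero elsewhere, and $k=\lceil c\log n\rceil$ for a sufficiently large constant $c$.
  - (ii) $f_t$ is the $N(t,\sigma^2)$ density, $W$ has a nonzero absolutely continuous part, and $k=\lceil\log n/(\log\log n)^{1/2}\rceil$.

Condition (C3) is a form of identifiability of mixtures. The last part of (C4) plays the role of the instrumental variable assumption. In (C5)(i), the required size of $c$ depends on the family and the range of $T$, but not on $g$.

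**Lemma 1.** *Assume (C1) and let $0<\gamma\le1/2$. If $\theta$ is $n^\gamma$-estimable, then for some $C$ and $s$,*
$$
|\Lambda(v)|\le C\,\|H_v\|_W^{2\gamma}\,\|v\|_s^{1-2\gamma},\qquad v\in\mathcal G. \tag{7}
$$
*If $\gamma=1/2$, there is $r\in L^2(W)$ such that*
$$
\int H_{Uv}\,dW=\int rH_v\,dW\quad\text{for all bounded measurable }v. \tag{8}
$$
*Conversely, if (8) holds and $H_{U^2}$ is locally bounded, then $\theta$ is root-$n$ estimable.*

The proof is in Appendix A. Equation (8) is the representer equation of Li et al. (2023) for model (1). Inequality (7) bounds a modulus of continuity in the sense of Donoho and Liu (1991). The lemma obtains both without requiring the estimator to be regular or to converge uniformly.

Call a design *smooth* if it has a density $w\in C^\infty(\mathbb R)$, the set $\{w>0\}$ is an interval with compact closure in $I$, and $\int_{w>0}(w^{(j)})^2/w<\infty$ for every $j$.

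**Theorem 2.** *Fix the family $\{f_t\}$ and the function $U$. Under (C1)–(C3), the following are equivalent.*

- *(a) The eigenvalue equation (4) holds for some $L$.*
- *(b) $\theta$ is root-$n$ estimable whenever the design is smooth.*
- *(c) For some nonempty open interval $I_0\subset I$, $\theta$ is root-$n$ estimable whenever the design is smooth and supported in $I_0$.*

Let $\mathcal A$ be the set of functions $U$, modulo $\nu$-null sets, that have these properties.

**Corollary 3.** *Under (C2) and (C3), $\mathcal A$ is an algebra, and the following hold.*

- *(i) Any $U,V\in\mathcal A$ satisfy $P(U,V)=0$ for some nonzero polynomial $P$.*
- *(ii) For a positive study variable, $\mathcal A$ does not contain both $y$ and $\log y$.*
- *(iii) $\mathcal A$ contains no nonconstant function with finitely many values, such as $1(y\le c)$.*

Both results are proved in Appendix B. Part (i) is a statistical form of the theorem of Burchnall and Chaundy (1923) that commuting ordinary differential operators are algebraically dependent. Once a respondents' model supports the mean, it can support only algebraic functions of $y$.

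**Remark 2.** Theorem 2 must refer to more than one design. For a single $W$ and any bounded $r$, the function $U(y)=\int r(t)f_t(y)\,dW/\int f_t(y)\,dW$ satisfies (8). Such a function is tailored to the covariate distribution.

The next result shows that the rate is attained when $(Q,\eta,\phi)$ is unknown.

**Theorem 4.** *Assume (4), (C1), (C2), (C4) and (C5), and let $g$ be bounded and measurable. Then (6) has a unique solution with probability tending to one, and $\hat\theta-\theta=O_p(n^{-1/2+\epsilon})$ for every $\epsilon>0$.*

*Suppose further that the design is smooth, or that $f_t$ is $N(t,\sigma^2)$, $U(y)=y$ and the design has finite Fisher information. Then $\sqrt n(\hat\theta-\theta)$ converges in distribution to a centred normal law.*

Finite Fisher information means that $W$ has a density $w$, absolutely continuous on $\mathbb R$, with $\int_{w>0}(w')^2/w<\infty$. The proof and the influence function are given in Appendix D.

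## 5 The Mean in Location Models

Let $U(y)=y$ and suppose that $Y=T+\varepsilon$ among respondents. The error $\varepsilon$ is independent of $X$ in that group, and it has a density and a finite mean. In this section the design is fixed, and (C2) and (C3) are not assumed. Put
$$
\chi(z)=E(e^{iz\varepsilon}),\qquad \omega(z)=\int e^{izt}\,W(dt).
$$

**Theorem 5.** *Assume (C1). If $E(Y)$ is $n^\gamma$-estimable for some $\gamma>0$, then $\chi$ is an entire function, and every complex zero of $\chi$ is a zero of $\omega$.*

**Corollary 6.** *Let the error law be logistic, Laplace, gamma, Student with more than one degree of freedom, or*
$$
(1-\alpha)N(0,\sigma^2)+\alpha N(0,\tau^2),\qquad 0<\alpha<1,\quad \tau>\sigma>0. \tag{9}
$$
*Then, at every design satisfying (C1), $E(Y)$ is not $n^\gamma$-estimable for any $\gamma>0$.*

The proofs are in Appendix C. For normal errors, Theorem 4 gives every rate $n^{-\gamma}$ with $\gamma<1/2$. An arbitrarily small, known contamination (9) removes all of these rates.

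The cause is not a lack of identification. For logistic errors, Student errors and (9), $H$ is analytic and $\chi$ has no real zero. If $W$ has infinite support, then for given $(\eta,\phi)$ equation (2) determines $H$ on $\mathbb R$. Wiener's Tauberian theorem then determines $g$.

Call the pair $(\chi,W)$ *resonant* if $\chi$ is entire, has at least one zero, and vanishes only at zeros of $\omega$. Resonance is exceptional. Replacing $\beta$ by $c\beta$ replaces $\omega(z)$ by $\omega(cz)$. For a zero $z_0$ of $\chi$, the entire function $c\mapsto\omega(cz_0)$ is nonzero at $c=0$. Hence only a discrete set of values of $c$ can be resonant.

**Theorem 7.** *Assume (C1), and suppose that $(\chi,W)$ is not resonant. Then $E(Y)$ is root-$n$ estimable if and only if $\varepsilon$ is normal and $W$ has finite Fisher information.*

The proof is in Appendix C. If $T$ is drawn from the normalized design, (8) says that $E\{Y-r(T)\mid Y\}=0$. Theorem 7 is therefore related to the characterizations of normality by constant regression in Kagan et al. (1973). Here $r$ is an arbitrary square-integrable function.

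**Remark 3.** The exception for resonance is needed. Let $\phi=0$, $T=T_0+V$ and $\varepsilon=Z+V'$ among respondents. Take the four summands independent, with $V$ and $V'$ uniform on $[0,1]$, $Z$ standard normal, and $T_0$ bounded with finite Fisher information. Exchanging $V$ and $V'$ and integrating by parts shows that (8) holds with $r(t)=t-w'(t)/w(t)+E(V\mid T=t)$.

**Remark 4.** The proof of Theorem 5 needs only that $Q$ has all exponential moments. If the respondents' covariates are normal, $\omega$ has no zeros, so the conclusion of Corollary 6 still holds. The proof also uses only perturbations of $h$ by $\cos\xi y$ and $\sin\xi y$ with $\xi$ near zero. It therefore applies unchanged if $h$ ranges over the functions bounded away from zero in the Banach space of bounded functions with spectrum in $[-a,a]$, for any $a>0$. Even this degree of smoothness does not restore a polynomial rate.

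## 6 Application

*Generalized linear models.* Let $f_t(y)=\exp\{c(t)S(y)-d(t)\}$, where $c$ is analytic, $c'\neq0$, and $c(I)$ lies in the interior of the natural parameter space. Then (C2) holds. Suppose that the support of $S(Y)$ has a finite accumulation point. If $b$ annihilates every $H_v$, the entire function $s\mapsto\langle b,e^{sc-d}\rangle$ vanishes on that support. It follows that $b=0$, so (C3) holds.

The ratio $\partial_t^jf_t/f_t$ is a polynomial in $S$ with leading term $(c'S)^j$. Hence $\mathcal A$ consists exactly of the polynomials in the canonical statistic $S$. Normal regression and gamma regression with constant shape both support every moment of $Y$.

*A second-order example.* Let $Y=(t+Z)^2$ among respondents, with $t>0$ and $Z$ standard normal. Then $f_t(y)=(2\pi y)^{-1/2}e^{-(y+t^2)/2}\cosh(t\sqrt y)$ and $(t+\partial_t)^2f_t=yf_t$. The noncentral chi-squared model thus supports the mean, although it is not an exponential family.

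*Income on the logarithmic scale.* Sang and Morikawa (2018) analyse earnings after a logarithmic transformation. Suppose that log income $Y$ is $N(T,\sigma^2)$ among respondents. Mean log income is then covered by Theorem 4.

For mean income, put $U(y)=e^y$ and $v(y)=e^{i\xi y}$ in (8). This gives
$$
\int r(t)e^{i\xi t}\,dW=\int e^{t+\sigma^2/2}e^{i\xi(t+\sigma^2)}\,dW .
$$
The measure $rW$ would have mass beyond the right endpoint of the support of $W$, which is impossible. So mean income is not root-$n$ estimable at any bounded design.

## 7 Discussion

When $g$ is unspecified, a well-fitting respondents' model does not by itself justify root-$n$ inference. The model must also be matched to the parameter through (4). In particular, the asymptotic normality stated by Sang and Morikawa (2018) cannot hold for general respondents' models. Their Appendix D treats the error in the estimate of $g$ as uniformly $o_p(n^{-1/2})$. Their simulations pair the mean with a normal working model, which is a case in which (4) holds.

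Our results are asymptotic, and a small contamination may have little effect at moderate sample sizes. We have not determined the exact rates in Corollary 6, and we do not claim that $\hat\theta$ is efficient. Theorem 5 also leaves open the polynomial rates for non-normal errors with an entire, zero-free characteristic function. Models with several indices require another argument, since the analogue of (C3) typically fails for them.

## Appendix A. Proof of Lemma 1

The map $g\mapsto e^{-g}$ is a homeomorphism from $\mathcal G$ onto the open set $\mathcal G_+=\{h\in\mathcal G:\inf h>0\}$. Let $P_h$ be the law of one observation. For integers $M$, put
$$
F_M=\big\{h\in\mathcal G_+:\ P_h^n\big(n^\gamma|\hat\theta_n-\theta(h)|>M\big)\le1/4\ \text{ for all }n\big\}.
$$
The parameter $\theta(h)$ is continuous in $h$, and $P_h$ is continuous in total variation. By Fatou's lemma, $F_M$ is closed in $\mathcal G_+$. The union of the $F_M$ is nonmeagre by assumption. Hence some $F_M$ contains a set $\{h_0+v:\|v\|_s\le\epsilon_0\}$.

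Let $\mu_h=P_h/\rho$, a measure of mass at least one. It depends on $h$ only on $\{\delta=0\}$, where it equals $e^{-x_1^T\phi}H_h(t)Q(dx)$. Radial projection onto the unit ball of a Hilbert space does not increase distances, so
$$
\big\|\sqrt{P_{h_0+v}}-\sqrt{P_{h_0}}\big\|_2^2\le\big\|\sqrt{\mu_{h_0+v}}-\sqrt{\mu_{h_0}}\big\|_2^2\le\|H_v\|_W^2/\inf h_0 .
$$

Let $\|v\|_s=\epsilon_0$, and suppose that $n\|H_v\|_W^2\le\inf h_0/16$. The two product laws are then within $1/4$ in total variation. The two events $\{|\hat\theta_n-\theta(h)|\le Mn^{-\gamma}\}$, for $h=h_0$ and $h=h_0+v$, must therefore intersect. Thus $|\theta(h_0+v)-\theta(h_0)|\le2Mn^{-\gamma}$. By (3),
$$
\Lambda(v)=\{\theta(h_0+v)-\theta(h_0)\}\Big(1+\int H_{h_0+v}\,dW\Big)+\theta(h_0)\int H_v\,dW,
$$
and so $|\Lambda(v)|\le C(n^{-\gamma}+\|H_v\|_W)$.

Take the largest admissible $n$, or let $n\to\infty$ if $\|H_v\|_W=0$. This gives $|\Lambda(v)|\le C\|H_v\|_W^{2\gamma}$. If no $n\ge1$ is admissible, the same bound follows from $|\Lambda(v)|\le C\|v\|_0$. Homogeneity gives (7).

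For $\gamma=1/2$, the Riesz theorem gives (8) for $v\in\mathcal G$. Both sides of (8) integrate $v$ against finite signed measures, so the identity extends to bounded measurable $v$.

Conversely, (8) with $v=h$ shows that $\mathbb P_n\{\delta U(Y)+(1-\delta)r(T)\}$ is unbiased. Its summands have finite variance. ∎

## Appendix B. Proofs of Theorem 2 and Corollary 3

*Products.* Suppose that $U$ and $V$ satisfy (4) with operators $L_U$ and $L_V$. Let $1_m=1(|V|\le m)$. Multiplication by a bounded function of $y$ commutes with $L_U$, so
$$
1_mVUf_t=L_U(1_mVf_t)=1_mL_UL_Vf_t .
$$
Letting $m\to\infty$ gives
$$
UVf_t=L_UL_Vf_t. \tag{B.1}
$$

*Proof that (a) implies (b).* Let $L^*$ be the formal adjoint of $L$. For a smooth design, $r=L^*w/w$ belongs to $L^2(W)$, and integration by parts gives (8). By (B.1), $H_{U^2}$ is locally bounded. Lemma 1 now gives (b). Clearly (b) implies (c).

*Proof that (c) implies (a).* There are three steps.

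*Step 1: The representer depends linearly and locally on the design.* Let $J=(a,b)$ have compact closure in $I_0$, and let $\psi\in C_c^\infty(J)$. Put $w_0(t)=\exp[-1/\{(t-a)(b-t)\}]$ on $J$ and zero elsewhere. For small $\epsilon>0$, both $w_0$ and $w_0+\epsilon\psi$ are multiples of smooth designs that arise with $\phi=0$.

Apply (8) to each of them and subtract. We obtain a function $\mathcal K\psi\in L^2$, vanishing outside $J$, such that
$$
\int\psi H_{Uv}\,dt=\int(\mathcal K\psi)H_v\,dt\quad\text{for all bounded }v. \tag{B.2}
$$
By (C3), there is only one compactly supported function with this property. Hence $\mathcal K\psi$ does not depend on $J$, and $\mathcal K$ is linear on $C_c^\infty(I_0)$.

Restrict $\mathcal K$ to test functions supported in a fixed compact subset of $J$. By (B.2) and uniqueness, it has a closed graph as a map into $L^2(J)$, so it is continuous. A partition of unity into arbitrarily short intervals shows that $\operatorname{supp}\mathcal K\psi\subset\operatorname{supp}\psi$.

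*Step 2: A local operator is differential.* We use the following theorem (Peetre, 1960; Hörmander, 1990, Theorem 5.2.3). A continuous linear map from test functions to distributions that does not enlarge supports is a locally finite sum $\psi\mapsto\sum_jc_j\psi^{(j)}$, where the $c_j$ are distributions.

Fix $J$. By this theorem and (B.2), there are an integer $N$ and distributions $\tilde a_j$ on $J$, none depending on $v$, such that
$$
H_{Uv}=\sum_{j\le N}(-\partial_t)^j(c_jH_v)=\sum_{j\le N}\tilde a_jH_v^{(j)}\quad\text{on }J. \tag{B.3}
$$

*Step 3: The coefficients are analytic and extend to $I$.* Let $\mathcal V$ be the space of bounded $v$ for which $Uv$ is also bounded. It separates the elements of $L^1(\nu)$. For $v\in\mathcal V$, both $H_v$ and $H_{Uv}$ are analytic on $I$.

Apply (C3) to combinations of derivatives of a point mass. This shows that $f_t,\partial_tf_t,\partial_t^2f_t,\dots$ are linearly independent for every $t$. So at each $t$ we can choose $v_0,\dots,v_N\in\mathcal V$ for which the matrix $(H_{v_i}^{(j)}(t))_{i,j\le N}$ is invertible.

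Make this choice at some $t_0\in J$ and invert the matrix in (B.3). It follows that the $\tilde a_j$ are analytic functions near $t_0$. For any $v_0,\dots,v_{N+1}\in\mathcal V$, the determinant with rows
$$
\big(H_{v_i},H_{v_i}',\dots,H_{v_i}^{(N)},H_{Uv_i}\big)
$$
therefore vanishes near $t_0$. It is analytic, so it vanishes on $I$.

At every $t\in I$, the functional $v\mapsto H_{Uv}(t)$ on $\mathcal V$ is thus a linear combination of the independent functionals $v\mapsto H_v^{(j)}(t)$, $j\le N$. The coefficients $a_j(t)$ are unique, and they are analytic by Cramer's rule. Since $\mathcal V$ separates $L^1(\nu)$, (4) follows. ∎

*Proof of Corollary 3.* By (B.1), $\mathcal A$ is an algebra.

For (i), let $L_U$ and $L_V$ have orders at most $N$, where $N\ge1$, and fix $t$. The $(2N+1)^2$ functions $U^iV^jf_t$ with $0\le i,j\le2N$ lie in the span of the $4N^2+1$ functions $\partial_t^lf_t$ with $l\le4N^2$. They are therefore linearly dependent. Dividing by $f_t>0$ proves (i).

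For (ii), note that $P(e^u,u)$ is a nonzero real exponential polynomial whenever $P\ne0$. It has finitely many real zeros. By (C3), $\nu$ is not concentrated on a finite set, so $P(y,\log y)=0$ cannot hold almost everywhere.

For (iii), suppose that $U\in\mathcal A$ takes only the values $c_1,\dots,c_m$. Then $\prod_i(L_U-c_i)$ annihilates $f_t$. By the independence of the derivatives of $f_t$, it is the zero operator. Leading coefficients multiply under composition, so $L_U$ has order zero. Then (4) makes $U$ constant. ∎

## Appendix C. Proofs of Theorem 5, Corollary 6 and Theorem 7

We use two results on characteristic functions.

- **Lévy–Raikov theorem** (Lukacs, 1970, Theorem 7.1.1). A characteristic function that agrees near zero with an analytic function is analytic in a maximal horizontal strip, where it is given by its Fourier integral. Any purely imaginary boundary point of this strip is a singularity.
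- **Ostrovskii's theorem** (Ostrovskii, 1962; see also Eremenko and Fryntov, 2021). If an entire characteristic function has no zeros and satisfies $\log^+\log^+\max_{|z|\le R}|\chi(z)|=o(R)$, then the law is normal or degenerate.

*Proof of Theorem 5.* We may assume that $\gamma<1/2$. Put $\lambda=(1-2\gamma)/(2\gamma)$.

*Step 1: Approximate representers.* Define
$$
\Lambda_0(v)=\Lambda(v)-\int tH_v\,dW=\int E\{\varepsilon v(t+\varepsilon)\}\,dW .
$$
This functional also satisfies (7), because $\|H_v\|_W\le C\|v\|_0$. Hence, for every integer $m\ge1$,
$$
|\Lambda_0(v)|\le C\big(e^{\lambda m}\|H_v\|_W+e^{-m}\|v\|_s\big).
$$
Apply the Hahn–Banach theorem to the subspace $\{(H_v,v)\}$ of $L^2(W)\times\mathcal G$. It gives $r_m\in L^2(W)$ with
$$
\|r_m\|_W\le Ce^{\lambda m},\qquad\Big|\Lambda_0(v)-\int r_mH_v\,dW\Big|\le Ce^{-m}\|v\|_s .
$$

For $v(y)=e^{i\xi y}$ we have $H_v(t)=e^{i\xi t}\chi(\xi)$ and $\Lambda_0(v)=-i\omega(\xi)\chi'(\xi)$. Choose $a\in(0,1]$ such that $|\chi|\ge1/2$ on $[-a,a]$. The entire functions $B_m(z)=i\int r_m(t)e^{izt}\,dW$ then satisfy
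$$
\sup_{[-a,a]}|B_m-\omega\chi'/\chi|\le Ce^{-m},\qquad\sup_{|z|\le R}|B_m(z)|\le C_Re^{\lambda m}\quad\text{for every }R. \tag{C.1}
$$

*Step 2: The $B_m$ converge on the whole plane.* The argument is one of stable extrapolation of entire functions; compare Batenkov et al. (2019). Fix $R_0\ge1$ and let $R\ge2R_0$. Let $q_m$ be the Taylor polynomial at zero of $B_{m+1}-B_m$, of degree
$$
k_m=\big\lceil(\lambda+1)m/\log(R/R_0)\big\rceil .
$$
By Cauchy's estimates, the Taylor remainder on $|z|\le R_0$ is
$$
O\{e^{\lambda m}(R_0/R)^{k_m}\}=O(e^{-m}).
$$
By (C.1), $q_m=O(e^{-m})$ on $[-a,a]$. Bernstein's inequality for the growth of a polynomial away from an interval then gives
$$
\sup_{|z|\le R_0}|q_m(z)|=O\{e^{-m}(3R_0/a)^{k_m}\}.
$$
Choose $R$ so large that $(3R_0/a)^{k_m}=O(e^{m/2})$. Then $B_{m+1}-B_m=O(e^{-m/2})$ uniformly on $|z|\le R_0$. Since $R_0$ is arbitrary, $B_m$ converges locally uniformly to an entire function $B$. On $[-a,a]$ we have
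$$
\omega\chi'=B\chi. \tag{C.2}
$$

*Step 3: Conclusion.* The function $\omega$ is positive on the imaginary axis. So $\exp\int_0^zB/\omega$ is analytic in a neighbourhood of that axis, and it agrees with $\chi$ at real points near zero. By the Lévy–Raikov theorem, $\chi$ is entire. Hence (C.2) holds on $\mathbb C$. At a zero of $\chi$, the derivative $\chi'$ vanishes to strictly lower order, so $\omega$ must vanish there. ∎

*Proof of Corollary 6.* Each of the first four laws has an infinite exponential moment, so $\chi$ is not entire. For (9), $\chi(z)=0$ whenever
$$
(\tau^2-\sigma^2)z^2/2=\log\{\alpha/(1-\alpha)\}+(2j+1)\pi i,\qquad j\in\mathbb Z .
$$
For large $R$, this gives at least $cR^2$ distinct zeros in $|z|\le R$, with $c>0$. On the other hand, $|\omega(z)|\le Ce^{C|z|}$ and $\omega(0)>0$. By Jensen's formula, $\omega$ has only $O(R)$ zeros in that disc. Theorem 5 now applies. ∎

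*Proof of Theorem 7.* Suppose that the mean is root-$n$ estimable. By Theorem 5 and the absence of resonance, $\chi$ is entire and has no zeros.

Let $r$ solve (8), and put $r_0(t)=r(t)-t$. Taking $v(y)=e^{i\xi y}$ and continuing analytically gives (C.2) with $B(z)=i\int r_0e^{izt}\,dW$. For real $s$, the function $\kappa(s)=\log E(e^{s\varepsilon})$ therefore satisfies
$$
|\kappa'(s)|=\frac{|\int r_0e^{st}\,dW|}{\int e^{st}\,dW}\le\|r_0\|_W\,\frac{(\int e^{2st}\,dW)^{1/2}}{\int e^{st}\,dW}.
$$
As $s\to\pm\infty$, the quantity $s^{-1}\log\int e^{st}\,dW$ tends to the corresponding endpoint of the support of $W$. The last ratio is thus $e^{o(|s|)}$. Since $\log|\chi(z)|\le\kappa(-\operatorname{Im}z)$, Ostrovskii's theorem applies. The error has a density, so $\varepsilon\sim N(\mu,\sigma^2)$ with $\sigma>0$.

Now $\chi'(z)/\chi(z)=i\mu-\sigma^2z$. By uniqueness of Fourier transforms, (C.2) becomes
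$$
\sigma^2W'=(\mu-r_0)W
$$
in the sense of distributions. The right side is a finite signed measure, so $W$ has a density $w$. The equation then shows that $w$ is absolutely continuous and that $w'/w=(\mu-r_0)/\sigma^2\in L^2(W)$.

Conversely, let the error be normal and let $W$ have finite Fisher information. Then $r=t+\mu-\sigma^2w'/w$ solves (8), and Lemma 1 applies. ∎

## Appendix D. Proof of Theorem 4

Write $\tilde O(a_n)$ for a quantity that is $O_p(a_nn^\epsilon)$ for every $\epsilon>0$. In this appendix $\phi_0$ denotes the true value. Put
$$
A_\phi=\delta e^{-X_1^T\phi},\qquad A=A_{\phi_0},\qquad e=1-\delta-AH(T).
$$
Then $E(e\mid X)=0$ and $E\{Aq(T)\}=\rho\int q\,dW$. The law of $T$ has a density with respect to $W$ that is bounded above and away from zero.

Let $J_n$ be the convex hull of the support of $W$, enlarged by $n^{-1/4}$ at each end. With probability tending to one, it contains every $\hat T_i$.

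*Step 1: Polynomial bounds.* Uniformly over polynomials $q$ of degree at most $k$,
$$
\|q\|_{C^{N+2}(J_n)}\le n^{o(1)}\|q\|_W. \tag{D.1}
$$
To prove this we use Remez's inequality (Borwein and Erdélyi, 1995). If $|q|\le1$ on a proportion $1-\epsilon$ of an interval, then $|q|\le\{(1+\sqrt\epsilon)/(1-\sqrt\epsilon)\}^k$ on the whole interval.

Let $w$ be the density of the absolutely continuous part of $W$. Within $\{w>\ell\}$, the set where $|q|>M\|q\|_W$ has length at most $1/(\ell M^2)$. Under (C5)(i), suitable constants $\ell$ and $M$ allow any $\epsilon>0$ for large $n$, and $k=O(\log n)$. Under (C5)(ii), they allow some $\epsilon<1$, and $k=o(\log n)$. In both cases the supremum of $|q|$ is bounded as in (D.1). By Markov's polynomial inequality, each derivative costs a further factor $O(k^2)$.

There is also a polynomial $H_k$ of degree at most $k$ with
$$
\|H-H_k\|_{C^N(J_n)}=O(n^{-1}). \tag{D.2}
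$$
Under (i), (C2) makes $H$ holomorphic on a fixed complex neighbourhood of the interval, independent of $g$. Polynomial approximation is then geometric in $k$, which gives (D.2) for large $c$. Under (ii), $|H^{(j)}|\le\|h\|_0\,\sigma^{-j}\sqrt{j!}$. Taylor's formula gives an error at most $C^k/\sqrt{k!}=o(n^{-1})$.

Let $p=(p_0,\dots,p_k)^T$ be the orthonormal polynomials of $\rho W$, and put $\hat p=p(\hat T)$. The sample averages below have a number of entries that is polynomial in $k$. By (D.1), each summand has an envelope and a Lipschitz constant in the parameters of size $n^{o(1)}$. We apply the maximal inequality for Lipschitz classes (van der Vaart, 1998, Example 19.7 and Corollary 19.35). Uniformly in $\phi\in\Phi$, each average evaluated at $\hat\eta$ differs by $\tilde O(n^{-1/2})$ from its expectation at the true $\eta$.

*Step 2: Existence and rates.* For fixed $\phi$, the polynomial part of (6) has the solution
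$$
\hat H_\phi=p^T\hat G_\phi^{-1}\,\mathbb P_n\{(1-\delta)\hat p\},\qquad\hat G_\phi=\mathbb P_n(A_\phi\hat p\hat p^T).
$$
With probability tending to one, the eigenvalues of $\hat G_\phi$ are uniformly bounded above and away from zero. The remaining equation is $S_n(\phi)=0$, where
$$
S_n(\phi)=\mathbb P_n\big[X_1\{1-\delta-A_\phi\hat H_\phi(\hat T)\}\big].
$$

Define
$$
K_\phi(T)=\frac{E(1-\delta\mid T)}{E(A_\phi\mid T)},\qquad m_\phi(T)=\frac{E(A_\phi X_1\mid T)}{E(A_\phi\mid T)} .
$$
Let $\Pi_\phi$ be the projection onto polynomials of degree at most $k$ in the norm $[E\{A_\phi q(T)^2\}]^{1/2}$. Differentiating $S_n$ and using Step 1 gives, uniformly in $\phi$,
$$
\partial S_n/\partial\phi^T=E\big\{A_\phi(X_1-\Pi_\phi m_\phi)X_1^T\,\Pi_\phi K_\phi\big\}+\tilde O(n^{-1/2}).
$$
The families $\{K_\phi\}$ and $\{m_\phi\}$ are compact in $L^2(W)$, the norms are uniformly equivalent, and polynomials are dense. The derivative therefore converges uniformly in probability to
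$$
D(\phi)=E\big\{A_\phi K_\phi(X_1-m_\phi)(X_1-m_\phi)^T\big\}.
$$
By (C4), $D(\phi)$ is uniformly positive definite. So $S_n$ is strongly monotone on $\Phi$ with probability tending to one.

Since $K_{\phi_0}=H$, Step 1 and (D.2) give $S_n(\phi_0)=\tilde O(n^{-1/2})$. Strong monotonicity and Brouwer's theorem then give a unique zero $\hat\phi=\phi_0+\tilde O(n^{-1/2})$.

The coefficients of $\hat H_\phi$ in the basis $p$ are Lipschitz in $\phi$ with an $O_p(1)$ constant. At $\phi_0$, they are within $\tilde O(n^{-1/2})$ of the coefficients of $\Pi_{\phi_0}H$. Using (D.1) and (D.2), we obtain
$$
\Delta:=\hat H-H=p^Tu+\tilde O(n^{-1})\ \text{ in }C^N(J_n),\qquad|u|=\tilde O(n^{-1/2}). \tag{D.3}
$$
By (B.1), $U(Y)$ has finite variance. Now (5) and (D.3) give $\hat\theta-\theta=\tilde O(n^{-1/2})$.

*Step 3: Expansion of $\hat\phi$.* Put $m_k=\Pi_{\phi_0}m_{\phi_0}$ and $Z=X_1-m_{\phi_0}(T)$. By (6),
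$$
\mathbb P_n\big[\{X_1-m_k(\hat T)\}\{1-\delta-A_{\hat\phi}H(\hat T)-A_{\hat\phi}\Delta(\hat T)\}\big]=0 .
$$
We have $E[A\{X_1-m_k(T)\}p(T)^T]=0$. By Step 1 and (D.3), the term containing $\Delta$ is thus $\tilde O(n^{-1})$.

Expand the other terms in $(\hat\beta,\hat\phi)$. The quadratic remainder is $\tilde O(n^{-1})$. So is the linear term containing $m_k'$, because it is multiplied by $e$, which has conditional mean zero. Since $m_k\to m_{\phi_0}$ in $L^2(W)$,
$$
D(\phi_0)(\hat\phi-\phi_0)=-\mathbb P_n(Ze)+E\{AH'(T)ZX^T\}(\hat\beta-\beta)+o_p(n^{-1/2}). \tag{D.4}
$$

*Step 4: Expansion of $\hat\theta$.* Under either of the further assumptions, $r=L^*w/w$ lies in $L^2(W)$, and $\int Lq\,dW=\int rq\,dW$ for every polynomial $q$. Put $r_k=\Pi_{\phi_0}r$. Adding the calibration equation for $r_k$ to $\hat\theta$ gives
$$
\begin{aligned}
\hat\theta={}&\mathbb P_n\big[\delta U(Y)+A_{\hat\phi}L_{\hat\eta}H(\hat T)+r_k(\hat T)\{1-\delta-A_{\hat\phi}H(\hat T)\}\big]\\
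&+\mathbb P_n\big[A_{\hat\phi}(L_{\hat\eta}\Delta-r_k\Delta)(\hat T)\big].
\end{aligned}
$$
Since $E\{A(Lp-r_kp)(T)\}=\rho\int(r-r_k)p\,dW=0$, the second line is $\tilde O(n^{-1})$ by Step 1 and (D.3).

Expand the first line as in Step 3. The term containing $r_k'$ is again $\tilde O(n^{-1})$. Also $\mathbb P_n\{(r_k-r)(T)e\}=o_p(n^{-1/2})$, because its variance is $O(\|r_k-r\|_W^2/n)$. Hence
$$
\hat\theta-\theta=\mathbb P_n\{\delta U(Y)+A\,LH(T)+r(T)e-\theta\}+\Gamma^T\begin{pmatrix}\hat\eta-\eta\\ \hat\phi-\phi_0\end{pmatrix}+o_p(n^{-1/2}). \tag{D.5}
$$
Here $\Gamma$ is the gradient, at the true value, of
$$
(\tilde\eta,\tilde\phi)\mapsto E\big[A_{\tilde\phi}\{L_{\tilde\eta}H(X^T\tilde\beta)-r(T)H(X^T\tilde\beta)\}\big],
$$
with the function $H$ and the variable $r(T)$ held fixed. By (C4), (D.4) and (D.5), $\hat\theta$ is asymptotically linear with finite variance. The central limit theorem completes the proof. ∎
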